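# Sharp Limits on the Gain from Informative Missing Labels in Weibull Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much informative missing labels can reduce classification error in a two-component Weibull mixture, when the log odds of a missing label is affine in the squared log-posterior odds. The missingness mechanism may be chosen in the most favourable way for each sample size $n$. Performance is measured in the worst case over a compact set of mixtures in which the number of decision boundaries is unknown. With $\Lambda_n=\log n\,\log\log n$, the smallest attainable minimax excess error has exact order $\Lambda_n^{18/17}n^{-24/17}$, compared with $n^{-3/4}$ for a completely classified sample. The lower bound covers all classifiers and all values of the missingness parameters, even if the missing labels are later revealed. The exponent comes from a conflict: two merging boundaries require a narrow band of missing labels, whereas a boundary far in the tail requires a wide one. Two experts with different bands remove the conflict and attain $\Lambda_nn^{-3/2}$. No collection of experts with bounded intercepts does better, even if the Bayes class of every training observation is also supplied.

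## 1 Introduction

We study the largest reduction in error that informative missing labels can produce in a two-component Weibull mixture. If labels tend to be withheld where class membership is uncertain, the unlabelled observations mark the position of the decision boundary. Ahfock and McLachlan (2020) showed for normal classes that this can make a partially classified sample more useful than a completely classified one. Wu, Wang and McLachlan (2026) developed the Weibull case, taking the log odds of a missing label to be $\xi_0+\xi_1\delta^2$, where $\delta$ is the log-posterior odds. For fixed $\xi$ and stable simple boundaries, they expanded the excess error to order $n^{-1}$. In their simulations the relative efficiency rises as $\xi_1$ decreases, and exceeds six. We ask where the improvement stops.

The closest result on steep mechanisms is that of Zhou et al. (2026) for exponential mixtures. Up to a critical missing-label fraction, their relative efficiency grows in proportion to the steepness. Their limits are sequential, with $n$ tending to infinity first. Wang, Wu and McLachlan (2026) give margin-based rates in which the mechanism affects only the constants, and note that very steep mechanisms can saturate. Setoudehtazangi and McLachlan (2026) treat several classes. Bounds that track steepness and sample size jointly are known for logistic regression with a hyperplane boundary (Hsu and Mazumdar, 2023; Kuchelmeister and van de Geer, 2023). In active learning, abstention near a threshold is known to improve rates (Yan, Chaudhuri and Javidi, 2016).

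The Weibull problem differs because its number of boundaries can change in two ways. Two boundaries can merge in a double root, or one can escape to the end of the support as the shapes become equal. Both are excluded from the expansion of Wu et al. (2026). We show that they place opposite demands on the missingness mechanism, and that together they determine its largest possible benefit.

There are three contributions. First, we find the minimax excess error as a joint function of $n$ and $\xi_1$, over a polynomial range of slopes. Second, we optimise over all $\xi\in\mathbb R^2$ and obtain the order $\Lambda_n^{18/17}n^{-24/17}$. Third, we show that two experts attain $\Lambda_nn^{-3/2}$, and that further experts with bounded intercepts cannot improve this order. All three results are sharp up to constant factors. The general tools are standard: Le Cam's two-point method (Tsybakov, 2009) and minimum-distance estimation (Wolfowitz, 1957).

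## 2 A two-component Weibull mixture with missing labels

### 2.1 Model and Bayes' rule

Let $Z\in\{1,2\}$ have probabilities $\pi_1,\pi_2$. Given $Z=i$, let $Y$ be Weibull with shape $k_i$ and scale $\lambda_i$. We work with $T=\log Y$, and primes denote derivatives in $t$. Put

$$
\rho=\log(\pi_1/\pi_2),\quad \alpha_i=\log\lambda_i,\quad \theta=(\rho,\alpha_1,k_1,\alpha_2,k_2),\quad r_i(t)=e^{k_i(t-\alpha_i)}.
$$

The density of $T$ is $p_\theta=\sum_i\pi_ik_ir_ie^{-r_i}$. The log-posterior odds is

$$
\delta_\theta(t)=A+(k_1-k_2)t-r_1(t)+r_2(t),\qquad A=\rho+\log(k_1/k_2)-k_1\alpha_1+k_2\alpha_2. \tag{1}
$$

Bayes' rule $\mathcal C_\theta$ selects class 1 exactly when $\delta_\theta>0$. The error rate of a rule $\mathcal C$ exceeds the Bayes error by

$$
\mathcal E(\mathcal C;\theta)=\int p_\theta\,\tanh(|\delta_\theta|/2)\,\mathbf 1\{\mathcal C\ne\mathcal C_\theta\}\,dt. \tag{2}
$$

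We omit the subscript $\theta$ when no confusion can arise.

### 2.2 Merging and escaping decision boundaries

If $k_1=k_2=k$, then $\delta=A+Be^{kt}$ with $B=\lambda_2^{-k}-\lambda_1^{-k}$. There is one boundary when $AB<0$.

For $k_1\ne k_2$ we use the following facts from Proposition 1 of Wu et al. (2026) and its proof. The derivative $\delta'$ has exactly one zero, and $\delta''\neq0$ there. At both ends of the line, $\delta\to-\infty$ if $k_1>k_2$, and $\delta\to+\infty$ if $k_1<k_2$.

**Assumption 1 (Parameter set).**

(a) The set $\Theta$ is compact, and $AB\ne0$ at each of its common-shape points.

(b) The interior of $\Theta$ contains a common-shape point $\theta_C$ with $AB<0$, and a point $\theta_D$ at which $\delta$ has a double root.

Part (a) excludes a set of codimension two. Any of the designs C1–C3 of Wu et al. (2026) can serve as $\theta_C$. An example of $\theta_D$ is $\pi_1=1/3$, $\lambda_1=\lambda_2=1$, $(k_1,k_2)=(2,1)$, for which $\delta=t-e^{2t}+e^t$.

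Assumption 1 is in force throughout. Positive constants $c,C$ depend only on $\Theta$ and on the numbers $K,\varepsilon$ introduced below. The symbol $\asymp$ means equality up to such constants, and $n$ is taken sufficiently large.

**Lemma 1 (Uniform boundary geometry).** *There are $z_0>0$ and an arbitrarily large $t_0$ with the following properties. Put $J_-=(-\infty,-t_0]$, $J_+=[t_0,\infty)$ and $J_0=[-t_0-2,t_0+2]$. For every $\theta\in\Theta$ and $z>0$:*

*(a) For $t,u\in J_0$,*
$$|\delta'(t)|+|\delta''(t)|\ge c,\qquad \delta'(t)^2\le C\{\delta'(u)^2+|\delta(t)-\delta(u)|\}.$$
*The set $\{t\in J_0:|\delta|\le z\}$ has Lebesgue measure at most $C\sqrt z$.*

*(b) For $J=J_\pm$, the set $U=\{t\in J:|\delta|\le z_0\}$ is empty or an interval on which $\delta$ is strictly monotone. On $U$ we have $|\delta'|\asymp1/|t|$ if $J=J_-$. If $J=J_+$, then $r_1\asymp r_2$ and $|\delta'|\asymp r_1/t$ on $U$.*

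*(c) $\Pr(T\in J_\pm,\ |\delta(T)|\le z)\le Cz$ and $\Pr(|\delta(T)|\le z)\le C\sqrt z$.*

Appendix A contains the proof. We fix $t_0$ so that the boundary of $\theta_C$ lies in $(-t_0+2,t_0-2)$.

### 2.3 Label missingness and minimax excess error

Let $M=1$ indicate a missing label, and write $\sigma(x)=1/(1+e^{-x})$. The mechanism of Wu et al. (2026) is

$$
\Pr(M=1\mid T=t,Z)=q_{\theta,\xi}(t)=\sigma\{\xi_0+\xi_1\delta_\theta(t)^2\}. \tag{3}
$$

The *partially classified sample* consists of $n$ independent copies of $(T,M,(1-M)Z)$. The *augmented sample* records $(T,Z,M)$ for every observation.

The missingness coefficients are nuisance parameters. We suppose that they are known only to lie in

$$
\mathcal N(\xi)=\{(\zeta_0,a\xi_1):|\zeta_0-\xi_0|\le1,\ \tfrac12\le a\le2\}
$$

for a nominal value $\xi$. The minimax excess error is

$$
\mathcal R_n(\xi)=\inf_{\widehat{\mathcal C}}\ \sup_{\theta\in\Theta,\ \zeta\in\mathcal N(\xi)}\operatorname E_{\theta,\zeta}\mathcal E(\widehat{\mathcal C};\theta),
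$$

where the infimum is over all rules formed from the partially classified sample.

## 3 Minimax excess error under one missingness mechanism

### 3.1 The effect of steepness and the optimal mechanism

Write $\xi_1=-s^{-2}$. For a bounded intercept, missing labels then fall mainly in a band where $|\delta|$ is at most of order $s$. Recall that $\Lambda_n=\log n\,\log\log n$.

**Theorem 1 (Dependence on steepness).** *Fix $K\ge1$ and $0<\varepsilon\le1/4$. Uniformly over $|\xi_0|\le K$ and $n^{-1+\varepsilon}\le s\le n^{-\varepsilon}$,*

$$
\mathcal R_n(\xi_0,-s^{-2})\asymp\frac{s^{9/8}}{n^{3/4}}+\frac{\Lambda_n^2}{n^2s}. \tag{4}
$$

**Theorem 2 (The best mechanism).**

$$
\inf_{\xi\in\mathbb R^2}\mathcal R_n(\xi)\asymp\Lambda_n^{18/17}\,n^{-24/17}.
$$

*This order is attained at $\xi=(0,-s_n^{-2})$, where $s_n=\Lambda_n^{16/17}n^{-10/17}$. The lower bound also holds for the augmented sample.*

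The two terms in (4) can be interpreted as follows. Near a double root the band contains about $n\sqrt s$ observations. These determine the extreme value of $\delta$ to within $s^{3/4}n^{-1/2}$, and an error $\Delta$ in that value costs $\Delta^{3/2}$.

A simple boundary with weight $\omega=p/|\delta'|$ has about $ns\omega$ missing labels near it. As the shapes approach each other, the weight of the second boundary passes through every small value. When $\omega$ is of order $1/(ns)$, that boundary may have no missing label at all. It then costs $\omega\Lambda_n^2/n$, because $\partial\delta/\partial k_1$ has size $\Lambda_n$ there.

### 3.2 Lower bounds from the two boundary transitions

To cover arbitrary intercepts, define the effective band width for $\xi_1\le0$ by

$$\beta=\{\max(\xi_0,1)/|\xi_1|\}^{1/2}\in(0,\infty].$$

Since $\sigma(x)\le\min(1,e^x)$, we have

$$
q_{\theta,\xi}\le\exp(1-\delta^2/\beta^2). \tag{5}
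$$

**Proposition 1 (Merging boundaries).** *If $\xi_1\le0$ and $\beta\ge1/n$, then $\mathcal R_n(\xi)\ge c\min(\beta,1)^{9/8}n^{-3/4}$.*

**Proposition 2 (An escaping boundary).** *If $\xi_1<0$ and $\beta\le b$ for some $b\in[n^{-1+\varepsilon},n^{-1/2}]$, then $\mathcal R_n(\xi)\ge c\Lambda_n^2/(n^2b)$.*

Both are proved in Appendix B for the augmented sample, with no restriction on $\xi_0$.

**Corollary 1 (Fixed missing-label fraction).** *Fix $\gamma>0$. If $\xi_1\le0$ and $\operatorname E_\theta q_{\theta,\xi}(T)\ge\gamma$ for some $\theta\in\Theta$, then $\mathcal R_n(\xi)\ge c\gamma^{9/4}n^{-3/4}$.*

*Proof.* By (5) and Lemma 1(c), $\gamma\le C\min(\beta,1)^{1/2}$. Apply Proposition 1. ∎

### 3.3 A plug-in rule attaining the bounds

Let $\xi=(\xi_0,-s^{-2})$ be as in Theorem 1. Let $\widehat\theta_{\rm ig}$ maximise over $\Theta$ the log likelihood that ignores the mechanism,

$$
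\ell_{\rm ig}(\theta)=\sum_j\{\log p_\theta(T_j)+(1-M_j)\log\Pr\nolimits_\theta(Z_j\mid T_j)\}.
$$

We correct this estimator by matching the locations of the missing labels. For an interval $I$, put

$$
Q_{\theta,\zeta}(I)=\int_Ip_\theta q_{\theta,\zeta}\,dt,\qquad Q_n(I)=\frac1n\sum_jM_j\mathbf 1\{T_j\in I\}.
$$

Write $\|Q\|_J$ for the supremum of $|Q(I)|$ over intervals $I\subseteq J$. Let $(\widehat\theta,\widehat\zeta)$ be a measurable minimiser over $\Theta\times\mathcal N(\xi)$ of the continuous function

$$
\Psi(\theta,\zeta)=\sqrt n\,\|\theta-\widehat\theta_{\rm ig}\|+\sum_{J\in\{\mathbb R,J_-,J_+\}}\frac{n\|Q_{\theta,\zeta}-Q_n\|_J}{\sqrt{nQ_n(J)+1}}. \tag{6}
$$

The classifier is $\mathcal C_{\widehat\theta}$. Below, $Q$ and $\widehat Q$ denote $Q_{\theta,\zeta}$ at the true and fitted parameters.

**Lemma 2 (Accuracy of the fit).** *There is a random variable $W\ge1$, with each moment bounded uniformly in $n,\xi,\theta,\zeta$, such that*

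$$
\|\widehat\theta-\theta\|\le\frac W{\sqrt n},\qquad \|\widehat Q-Q\|_J\le W\left\{\sqrt{\frac{Q(J)}n}+\frac1n\right\},\quad J\in\{\mathbb R,J_-,J_+\}. \tag{7}
$$

For the rule $\mathcal C_{\widehat\theta}$, split (2) into the integral $\mathcal E_{\rm cen}$ over $|t|\le t_0+1$ and the remainder $\mathcal E_{\rm tail}$.

**Proposition 3 (Central and tail errors).** *Suppose that two points $(\theta,\zeta)$ and $(\widehat\theta,\widehat\zeta)$ of $\Theta\times\mathcal N(\xi)$ satisfy (7) for a number $W\in[1,n^{\varepsilon/8}]$. Then*

$$
\mathcal E_{\rm cen}\le CW^2\frac{s^{9/8}}{n^{3/4}},\qquad \mathcal E_{\rm tail}\le CW^4\left(\frac sn+\frac{\Lambda_n^2}{n^2s}\right). \tag{8}
$$

Appendix C proves these two results.

*Proof of Theorems 1 and 2.* By Lemma 2 and Markov's inequality, $\Pr(W>n^{\varepsilon/8})\le Cn^{-2}$. Also $\mathcal E\le1$ and $s/n\le s^{9/8}n^{-3/4}$. Taking expectations in (8) gives the upper bound in (4).

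For the lower bound, note that $s\le\beta\le\sqrt K s$. Proposition 1 gives the first term. If $\beta\le n^{-1/2}$, Proposition 2 with $b=\beta$ gives the second. Otherwise the second term is of smaller order than the first.

For Theorem 2 take $\varepsilon=1/4$. At $s=s_n$, both terms of (4) equal $\Lambda_n^{18/17}n^{-24/17}$. Now let $\xi$ be arbitrary. In the augmented sample, replacing $M$ by $1-M$ changes $\mathcal N(\xi)$ to $\mathcal N(-\xi)$, so we may assume $\xi_1\le0$. If $\beta\ge s_n$, apply Proposition 1. If $\beta<s_n$, apply Proposition 2 with $b=s_n$. ∎

**Remark 1 (The completely classified benchmark).** A completely classified sample has minimax excess error of order $n^{-3/4}$. This is the familiar rate for margin exponent $1/2$; compare Audibert and Tsybakov (2007) and Wang et al. (2026). The lower bound is Proposition 1 with $\xi_1=0$, and the upper bound is checked at the end of Appendix C. The largest minimax relative efficiency therefore has order $n^{45/68}\Lambda_n^{-18/17}$. Under the conditions of Corollary 1 it is at most $C\gamma^{-9/4}$, however steep the mechanism.

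## 4 Minimax excess error with several experts

The hard-drive study of Wu et al. (2026) compares experts who withhold labels on bands of different widths. This suggests dividing one sample between experts. Here an expert means a mechanism (3), and the expert assigned to each observation is recorded.

**Theorem 3 (Two experts suffice).**

*(a) Split the sample as evenly as possible between two experts. Let their unknown coefficients lie in $\mathcal N(0,-s_1^{-2})$ and $\mathcal N(0,-s_2^{-2})$, where $s_1=n^{-2/3}$ and $s_2=\Lambda_nn^{-1/2}$. There is a plug-in rule whose expected excess error is at most $C\Lambda_nn^{-3/2}$, uniformly in $\theta\in\Theta$ and in these coefficients.*

*(b) Let observation $j$ be assessed by an expert with known coefficients $\xi^{(j)}$, where $|\xi_0^{(j)}|\le K$. These may be chosen as a function of $T_j$ and the earlier observations. Suppose that $(T_j,Z_j,M_j)$ and the Bayes class $\mathcal C_\theta(T_j)$ are revealed for every $j$. Then every rule has expected excess error at least $c\Lambda_nn^{-3/2}$ at some $\theta\in\Theta$.*

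*Proof.* For (a), form (6) from each subsample. Minimise the sum of the two criteria over a common $\theta$ and separate missingness coefficients. The proof of Lemma 2, with this sum in place of $\Psi$, gives (7) for both experts. The change in sample size only multiplies $W$ by a constant. Use the first bound in (8) with $s_1$ and the second with $s_2$. The resulting expectations are $O(n^{-3/2})$ and $O(\Lambda_nn^{-3/2})$. Part (b) is proved in Appendix B. ∎

**Remark 2 (Role of the double root).** The upper bounds use only Assumption 1(a). If $\Theta$ contains no double root, the proof of Proposition 3 gives $\mathcal E_{\rm cen}\le CW^2s/n$. One expert with $s=s_2$ then attains $\Lambda_nn^{-3/2}$. Thus the escaping boundary alone does not produce the exponent $24/17$.

## 5 Discussion

When the number of Weibull decision boundaries is unknown, making the mechanism steeper helps until $|\xi_1|$ reaches order $n^{20/17}\Lambda_n^{-32/17}$. Beyond that point, within the range of Theorem 1, the minimax error increases. The cause is not the loss of labels, since the lower bounds survive when all labels are restored. A narrow band fails to mark a boundary that lies where observations are scarce.

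The results concern orders of magnitude under a correctly specified mechanism, and the optimal mechanisms depend on $n$. We have not shown that the full maximum-likelihood estimator attains the rates of (6). We also make no claim about several experts with unbounded intercepts, or about upper bounds near common-shape points with $AB=0$.

## Appendix A: Decision-boundary geometry

*Proof of Lemma 1.* We begin with (b). By compactness there is $a_0\in(0,1)$ such that, on $\Theta$,

$$|k_1-k_2|\le a_0\quad\Longrightarrow\quad |A|\ge a_0\ \text{ and }\ |k_1\alpha_1-k_2\alpha_2|\ge a_0.$$

Take $z_0=a_0/4$ and $t_0$ large.

Suppose $t\le-t_0$ and $|\delta(t)|\le z_0$. Then (1) gives $|A+(k_1-k_2)t|\le a_0/2$. Hence $|k_1-k_2|\le C/|t|\le a_0$, so $|A|\ge a_0$ and $|k_1-k_2|\asymp1/|t|$. Moreover, $\delta'=k_1-k_2+O(e^{-c|t|})$.

Suppose instead that $t\ge t_0$ and $|\delta(t)|\le z_0$. Then $|r_1-r_2|\le Ct$, so

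$$(k_1-k_2)t-(k_1\alpha_1-k_2\alpha_2)=\log(r_1/r_2)=O(te^{-ct}).$$

The same argument gives $|k_1-k_2|\asymp1/t$. Moreover,

$$\delta'=(k_1-k_2)(1-r_1)+k_2(r_2-r_1)=-(k_1-k_2)r_1+O(t).$$

In either tail, $\delta'$ has the stated size and a single sign on $U$. Thus $\delta$ cannot return to $[-z_0,z_0]$ after leaving it, and $U$ is an interval.

For (a), recall that $\delta'$ has at most one zero and that this zero is simple. The first inequality follows by compactness. The pairs $(\theta,t_*)$ with $\delta_\theta'(t_*)=0$ and $|t_*|\le t_0+3$ form a compact set. For such pairs and $t\in J_0$, the ratios

$$\frac{\delta'(t)}{t-t_*},\qquad\frac{\delta(t)-\delta(t_*)}{(t-t_*)^2}$$

extend continuously to $t=t_*$ and never vanish. Therefore

$$\delta'(t)^2\asymp|\delta(t)-\delta(t_*)|\asymp(t-t_*)^2.$$

The triangle inequality gives the second assertion. The measure bound follows because $|\delta'|\ge c\sqrt z$ when $|t-t_*|\ge\sqrt z$, and $\delta$ is monotone on each side of $t_*$.

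Every other $\theta$ lies in the set on which $\delta'$ has no zero in $(-t_0-3,t_0+3)$. This set is closed, since simple zeros persist under perturbation. On it $|\delta'|\asymp1$ throughout $J_0$, and (a) is immediate.

Finally, $p\le Ce^{-c|t|}$, so (b) gives $p/|\delta'|\le C$ on $U$. A change of variables proves the first part of (c). Together with (a), this proves the second. ∎

We record two consequences. From now on $L$ denotes a fixed power of $\log n$, whose exponent may change between occurrences. With $k_{\min}$ the smallest shape in $\Theta$, put

$$I_n=[-3k_{\min}^{-1}\log n,\ 3k_{\min}^{-1}\log\log n].$$

**(G1)** We have $\Pr(T\notin I_n)\le n^{-2}$. Within distance 2 of $I_n$, the first derivatives of $\log p$ and the derivatives of $\delta$ of any fixed order are bounded by $L$. This holds for derivatives in $(t,\theta)$, uniformly over the convex hull of $\Theta$, and follows directly from the formulas for $p$ and $\delta$.

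**(G2)** Let $J=J_\pm$, and suppose that $U_n=\{t\in J:|\delta|\le n^{-\varepsilon/2}\}$ meets $I_n$. By Lemma 1(b), $U_n$ is an interval of length at most $Ln^{-\varepsilon/2}$, on which $|\delta'|\ge1/L$. By (G1), each of $p$ and $|\delta'|$ varies by a factor of at most 2 on $U_n$.

## Appendix B: Proof of the lower bounds

Write $H^2(P,\bar P)=\int(\sqrt{dP}-\sqrt{d\bar P})^2$. This is subadditive over products, and $H$ bounds the total variation distance. We use Le Cam's inequality in the following form. Suppose that two sample distributions have $H^2\le1/4$, and that $\mathcal E(\mathcal C;\theta)+\mathcal E(\mathcal C;\bar\theta)\ge R$ for every rule $\mathcal C$. Then every sample rule has expected excess error at least $R/4$ under one of them.

The Fisher information of $(T,Z)$ is bounded on the convex hull of $\Theta$. By the triangle inequality, one augmented observation therefore satisfies

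$$
H^2\le C\|\theta-\bar\theta\|^2+2\operatorname E_\theta h^2(T), \tag{9}
$$

where $h^2(t)$ is the squared Hellinger distance between the two conditional laws of $M$ given $T=t$. For Bernoulli laws with logits $\eta,\bar\eta$,

$$
h^2\le2|\sigma(\eta)-\sigma(\bar\eta)|,\qquad h^2\le(\eta-\bar\eta)^2\max_{\eta^*\text{ between }\eta,\bar\eta}e^{-|\eta^*|}. \tag{10}
$$

The second bound holds because the Fisher information for a logit $\eta$ is at most $e^{-|\eta|}$.

*Proof of Proposition 1.* Let $\Delta=\kappa\min(\beta,1)^{3/4}n^{-1/2}$ for a small constant $\kappa$. Obtain $\theta_\pm$ from $\theta_D$ by adding $\pm\Delta$ to $\rho$. With $\delta=\delta_{\theta_D}$, their log-posterior odds are $\delta\pm\Delta$.

On an interval of length $c\sqrt\Delta$ about the double root, $|\delta|\le\Delta/2$. There the two Bayes' rules disagree, and both log-posterior odds have size at least $\Delta/2$. Hence every rule satisfies

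$$\mathcal E(\mathcal C;\theta_+)+\mathcal E(\mathcal C;\theta_-)\ge c\Delta^{3/2}.$$

We compare each alternative with $(\theta_D,\xi)$. Put $v=|\delta|/\beta$. Since $\delta$ does not change sign, either alternative replaces $v^2$ by $(v-x)^2$, for a constant $x$ with $|x|=\Delta/\beta\le1/10$. If $\beta=\infty$, then $h=0$. Otherwise there are two cases.

If $\xi_0\le1$, leave $\xi$ unchanged. The logits $\xi_0-v^2$ and $\xi_0-(v-x)^2$ are at most $2-v^2/2$, and they differ by at most $|x|(2v+1)$. Thus (10) gives $h^2\le Cx^2e^{-v^2/4}$.

If $\xi_0>1$, the original logit is $\eta=\xi_0(1-v^2)$. Give the alternative the slope $\xi_1/(1-x)^2$, which is allowed by $\mathcal N(\xi)$. Its logit is

$$
\bar\eta=\xi_0\left\{1-\frac{(v-x)^2}{(1-x)^2}\right\}=\eta\,\frac{1+v-2x}{(1+v)(1-x)^2}.
$$

The last factor is $1+O(|x|)$ and is at least $1/2$. Since $|\eta|\ge v^2-1$, we again obtain

$$h^2\le Cx^2\eta^2e^{-|\eta|/2}\le Cx^2e^{-v^2/4}.$$

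Lemma 1(c) gives $\operatorname Ee^{-v^2/4}\le C\min(\beta,1)^{1/2}$. By (9), one observation has

$$H^2\le C\Delta^2\min(\beta,1)^{-3/2}=C\kappa^2/n.$$

For small $\kappa$, the triangle inequality and Le Cam's inequality give the lower bound $c\Delta^{3/2}$. ∎

The other two lower bounds use a pair of mixtures that share their first boundary and differ at a distant second one.

**Lemma 3 (An escaping pair).** *Fix $\kappa\in(0,1)$, put $d=\kappa\Lambda_n/\sqrt n$, and let $n^{-1}\le\omega\le n^{-\varepsilon}$. For large $n$ there are $\theta,\bar\theta\in\Theta$, with log-posterior odds $\delta,\bar\delta$ and $\|\theta-\bar\theta\|\le C\kappa/\sqrt n$, for which the following hold. The constants do not depend on $\kappa$.*

*(a) Every rule satisfies $\mathcal E(\mathcal C;\theta)+\mathcal E(\mathcal C;\bar\theta)\ge c\omega d^2$.*

*(b) $\operatorname E_\theta\min\{1,(\bar\delta/\delta-1)^2\}\le C(\kappa^2/n+\omega d)$.*

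*(c) Let $G:\mathbb R\to[0,1]$ be even and nonincreasing on $[0,\infty)$, with $G(z)\le\exp(1-z^2/b^2)$ for some $b\le n^{-1/2}$. Then $\operatorname E_\theta|G(\bar\delta)-G(\delta)|\le C(\kappa/n+\omega b)$.*

*Proof.* Interchanging the classes if necessary, assume $A<0<B$ at $\theta_C$. Increase $k_1$ slightly. The resulting $\delta$ has a simple root $t_1$ near the original boundary and a second simple root $t_2>t_1$. The root $t_2$ depends continuously on the increment. It tends to infinity as the increment tends to zero, since $\delta_{\theta_C}$ is increasing and positive beyond its root.

At $t_2$ we have $p=2\pi_1k_1r_1e^{-r_1}$. Lemma 1(b) therefore gives

$$p(t_2)/|\delta'(t_2)|\asymp t_2e^{-r_1(t_2)}.$$

By the intermediate value theorem, we can choose the increment so that the left side equals $\omega$. This defines $\theta$. We have $\theta\to\theta_C$, $r_1(t_2)\asymp\log n$, $t_2\asymp\log\log n$ and $t_2\in I_n$.

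To obtain $\bar\theta$, increase $k_1$ by a further $\nu=\kappa/\sqrt n$, and change $\rho$ by $O(\nu)$ so that $\bar\delta(t_1)=0$. Then

$$
D(t):=\bar\delta(t)-\delta(t)=\varphi(t)-\varphi(t_1),\qquad \varphi(t)=\nu(t-\alpha_1)-r_1(t)\{e^{\nu(t-\alpha_1)}-1\}.
$$

In particular, $\operatorname E_\theta D^2\le C\nu^2$.

For $t\le t_0$ we have $|D(t)|\le C\nu|t-t_1|$. On this range $\delta$ is increasing, and $\delta'\ge c$ on $[t_1-1,t_0]$. Hence

$$
|\delta(t)|\ge c\min(|t-t_1|,1),\qquad |D(t)/\delta(t)|\le C\nu(1+|t|)\qquad(t\le t_0). \tag{11}
$$

Let $U$ and $U_n$ be the right-tail intervals of Lemma 1(b) and (G2). Both contain $t_2$. The length of $U$ is at most $Ct_2/r_1(t_2)=o(1)$, and $|(\log p)'|\le Cr_1(t_2)$ on $U$. Thus $p$ varies on $U$ by a factor of at most $e^{Ct_2}\le L$. It follows that

$$
-D\asymp d\ \text{ and }\ p/|\delta'|\le L\omega\ \text{ on }U,\qquad p/|\delta'|\asymp\omega\ \text{ on }U_n. \tag{12}
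$$

For (a), choose $c_1$ with $-D\ge2c_1d$ on $U$. On the part of $U_n$ where $c_1d/2\le\delta\le c_1d$, we have $\bar\delta\le-c_1d$. By (12), this set has probability of order $\omega d$ under $\theta$. By (G1), the same is true under $\bar\theta$. Now use (2).

For (b), the range $t\le t_0$ contributes at most $C\nu^2$ by (11). The range $J_+\setminus U$ contributes at most $z_0^{-2}\operatorname E_\theta D^2\le C\nu^2$. By (12), $U_n$ contributes at most

$$C\omega\int\min(1,d^2/z^2)\,dz\le C\omega d,$$

and $U\setminus U_n$ contributes at most $L\omega d^2n^{\varepsilon/2}\le\omega d$.

For (c), by (11) the range $|t-t_1|\le1$ contributes at most

$$
C\int\big[G\{(1-C\nu)z\}-G\{(1+C\nu)z\}\big]\,dz\le C\nu b\le C\kappa/n.
$$

On $U_n$, (G1) and (G2) give $\bar\delta'/\delta'\to1$. Integrating $G(\delta)$ and $G(\bar\delta)$ separately bounds its contribution by $C\omega b$. Elsewhere in $I_n$, both $|\delta|$ and $|\bar\delta|$ exceed $n^{-\varepsilon/2}/2$, so both values of $G$ are at most $\exp(1-n^{1-\varepsilon}/4)$. The complement of $I_n$ contributes at most $n^{-2}$. ∎

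*Proof of Proposition 2.* Apply Lemma 3 with $\omega=\kappa/(nb)$, using the same $\xi$ for both mixtures. By (5), the function $G(z)=\sigma(\xi_0+\xi_1z^2)$ meets the conditions of part (c). Hence (9) and (10) give $H^2\le C\kappa/n$ for one observation. For small $\kappa$, Le Cam's inequality and part (a) give the bound $c\omega d^2=c\kappa^3\Lambda_n^2/(n^2b)$. ∎

*Proof of Theorem 3(b).* Apply Lemma 3 with $\omega=1/(\Lambda_n\sqrt n)$, so that $\omega d=\kappa/n$. Inequality (9) remains valid when $h^2$ refers to the pair formed by $M$ and the Bayes class.

If $|\bar\delta/\delta-1|\le1/2$, the two Bayes classes agree. With $y=|\xi_1^{(j)}|\delta^2$, (10) then gives

$$h^2\le9y^2e^{K-y/4}(\bar\delta/\delta-1)^2\le C(\bar\delta/\delta-1)^2.$$

In all other cases $h^2\le2$. By Lemma 3(b), the two conditional laws of observation $j$, given any past, satisfy $H^2\le C\kappa/n$.

Integrating out the observations in reverse order shows that the affinity $1-H^2/2$ of the joint laws is at least $(1-C\kappa/n)^n$. For small $\kappa$, Le Cam's inequality gives the bound $c\omega d^2=c\kappa^2\Lambda_nn^{-3/2}$. ∎

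## Appendix C: Proof of the upper bounds

Throughout this appendix, $\zeta\in\mathcal N(\xi_0,-s^{-2})$. Consequently $q\le\sigma(K+1)<1$ and $q\le Ce^{-\delta^2/(2s^2)}$.

*Proof of Lemma 2.* Put $\ell=\ell_{\rm ig}/n$. The difference $\operatorname E\ell(\theta)-\operatorname E\ell(\vartheta)$ is the Kullback–Leibler divergence for $T$ plus the expected conditional divergence for $Z$, weighted by $1-q(T)$. It is therefore at least $c$ times the divergence for $(T,Z)$. The completely classified model is identifiable and has positive-definite information. By compactness, the difference is at least $c\|\vartheta-\theta\|^2$ on $\Theta$.

Since $\ell(\widehat\theta_{\rm ig})\ge\ell(\theta)$, the mean value theorem gives

$$\|\widehat\theta_{\rm ig}-\theta\|\le C\sup_\vartheta\|\nabla(\ell-\operatorname E\ell)(\vartheta)\|,$$

where the supremum is over a fixed box of admissible parameters containing $\Theta$.

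For $m>5$, Sobolev's inequality bounds the $m$th power of this supremum by a constant times the integrated $m$th powers of the first and second derivatives of $\ell-\operatorname E\ell$. For a single observation, the log-likelihood derivatives are bounded by $C(1+|T|)^C(1+e^{CT})$, whose moments of each order are uniformly bounded. The Marcinkiewicz–Zygmund inequality now shows that every moment of $\sqrt n\|\widehat\theta_{\rm ig}-\theta\|$ is bounded.

Next fix $J$. The count $N_J=nQ_n(J)$ is binomial with mean $\mu_J=nQ(J)$. Given $N_J$, the unlabelled points in $J$ are independent draws from the normalised restriction of $Q$. Thus

$$n\|Q_n-Q\|_J\le|N_J-\mu_J|+2\sqrt{N_J}\,X,$$

where $X$ is their scaled Kolmogorov–Smirnov statistic. It satisfies $\Pr(X>x\mid N_J)\le2e^{-2x^2}$ (Massart, 1990).

By the binomial Chernoff bounds, $|N_J-\mu_J|/\sqrt{\mu_J+1}$, the ratio $(N_J+1)/(\mu_J+1)$ and its reciprocal have bounded moments of every order. Hence so does $\Psi(\theta,\zeta)$. Since $\Psi(\widehat\theta,\widehat\zeta)\le\Psi(\theta,\zeta)$, the triangle inequality gives (7) with

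$$W=\{1+2\Psi(\theta,\zeta)\}\max\left\{1,\ \max_J\sqrt{\frac{N_J+1}{\mu_J+1}}\right\}.\qquad∎$$

The next lemma converts agreement between missing-label distributions into agreement between classifiers. It covers simple and double roots together, although the missingness coefficients are unknown. Hats on $p$ and $\delta$ refer to $\widehat\theta$.

**Lemma 4 (Local stability).** *Let $(\theta,\zeta)$ and $(\widehat\theta,\widehat\zeta)$ lie in $\Theta\times\mathcal N(\xi)$, with $\|\widehat\theta-\theta\|\le W/\sqrt n$ and $1\le W\le n^{\varepsilon/8}$. Let $u$ be within distance 1 of $I_n$, with $|\delta(u)|\le s$ and $\delta(u)\widehat\delta(u)\le0$. For a sufficiently high fixed power $L$ of $\log n$, put*

$$
w=\frac s{\max\{|\delta'(u)|,\sqrt s\}},\qquad \chi=\frac{\|\widehat Q-Q\|_{[u-w,u+w]}}{w\,p(u)}+\frac{LW}{\sqrt n}.
$$

*Then $\min\{s,\ |\delta(u)|+|\widehat\delta(u)|\}\le Cs\chi$.*

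*Proof.* We may assume that $\chi$ is below a small constant. For $|x|\le1$, set

$$
v(x)=|\zeta_1|^{1/2}\delta(u+wx),\quad \widehat v(x)=|\widehat\zeta_1|^{1/2}\widehat\delta(u+wx),\quad \eta=\zeta_0-v^2,\quad \widehat\eta=\widehat\zeta_0-\widehat v^2.
$$

*Step 1: derivatives.* Both $v(0)$ and $v'(0)$ are bounded. So is $v''$, because $w^2\le s$ when $u\in J_0$, while $w\le Ls$ otherwise. For fixed $j\ge3$, (G1) gives $|v^{(j)}|+|\widehat v^{(j)}|\le Ls^{j/2-1}$.

If $|\delta'(u)|\ge\sqrt s$, then $|v'(0)|\ge c$. Otherwise $u\in J_0$ by Lemma 1(b), and Lemma 1(a) gives $|v''(0)|\ge c$. Let $a=(\widehat\zeta_1/\zeta_1)^{1/2}\in[1/2,2]$. For fixed $j\ge1$, (G1) bounds $|\widehat v^{(j)}-av^{(j)}|$ by $LW/\sqrt{ns}$, which tends to zero. Thus

$$
|v'(0)|+|v''(0)|\ge c,\qquad \widehat v^{(j)}=av^{(j)}+o(1)\quad(j\ge1). \tag{13}
$$

*Step 2: removal of the density.* By (G1), $|\widehat p/p-1|\le\chi$ on $[u-w,u+w]$. Also $p(u)/p(u+wx)$ is close to 1 and has bounded derivative in $x$. Integration by parts therefore gives

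$$
\sup_I\left|\int_I\{\sigma(\widehat\eta)-\sigma(\eta)\}\,dx\right|\le C\chi, \tag{14}
$$

where $I$ ranges over subintervals of $[-1,1]$. Since $v$ is bounded and $\chi$ is small, $\int_{-1}^1\sigma(\widehat\eta)\ge c$. Hence $\min|\widehat v|\le C$, and by (13) $\widehat v$ is bounded.

*Step 3: reduction to polynomials.* Replace $v,\widehat v$ by their Taylor polynomials at zero of degree $m=\lceil4/\varepsilon\rceil+2$, and redefine $\eta,\widehat\eta$ accordingly. By Step 1, the functions change by $O(1/n)$. Their values and first two derivatives at zero are unchanged, and (14) still holds.

The polynomial $f=\widehat\eta-\eta$ has bounded degree, so all its norms are equivalent. Since $\sigma'\ge c$ on bounded sets, integration by parts in (14) gives

$$
c\|f\|_2^2\le\int_{-1}^1f\{\sigma(\widehat\eta)-\sigma(\eta)\}\,dx\le C\chi(\|f\|_\infty+\|f'\|_1)\le C\chi\|f\|_2.
$$

Therefore $\|f'\|_\infty\le C\chi$.

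*Step 4: removal of the nuisance parameters.* Put $S=\widehat v+v$, so that $f'=-\{(\widehat v-v)S\}'$. By (13) and Step 2, $S$ lies in a fixed compact set of nonconstant polynomials. For nonconstant $S$, the linear map $P\mapsto(PS)'$ is injective on polynomials of degree at most $m$. By compactness it is bounded below uniformly in $S$. Hence $\|\widehat v-v\|_\infty\le C\chi$.

Finally, $v(0)\widehat v(0)\le0$, so $|v(0)|+|\widehat v(0)|\le C\chi$. This is the required bound. ∎

*Proof of Proposition 3.* The two rules can disagree only on the closed set $F=\{t:\delta\widehat\delta\le0\}$. On this set $|\delta|\le|\widehat\delta-\delta|$.

*Central points inside the band.* Let $u\in J_0$ satisfy $|\delta(u)|\le s$. Put $g=\max\{|\delta'(u)|,\sqrt s\}$ and $w=s/g$. We claim that

$$
Q(\mathbb R)\le Cw. \tag{15}
$$

Since $q\le Ce^{-\delta^2/(2s^2)}$, it suffices to show that $\Pr(|\delta|\le z)\le Cz/g$ for $z\ge s$. Take a small constant $c_2<1$. If $z\ge c_2g^2$, this follows from Lemma 1(c). If $s\le z<c_2g^2$, then $g=|\delta'(u)|$, and Lemma 1(a) gives $|\delta'|\ge cg$ on $\{t\in J_0:|\delta|\le z\}$. As $\delta$ has at most two monotone pieces, this set has probability at most $Cz/g$. The tails add at most $Cz\le Cz/g$. This proves (15).

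We have $cs\le w\le\sqrt s$, so (7) and (15) give $\chi\le CW/\sqrt{nw}=o(1)$. Lemma 4 then yields

$$
|\delta(u)|\le CW\sqrt{sg/n}=o(s)\qquad\text{if }u\in F\cap J_0\text{ and }|\delta(u)|\le s. \tag{16}
$$

*Central points outside the band.* Suppose that a point of $F$ has $|t|\le t_0+1$ and $|\delta(t)|>s$. Consider its connected component in $F\cap J_0$. On that component $|\delta|\le CW/\sqrt n$. By Lemma 1(a) it has length $o(1)$, and so lies in the interior of $J_0$.

By (16), $|\delta|$ never equals $s$ on the component. An endpoint $u$ therefore satisfies $|\delta(u)|>s$ and $\widehat\delta(u)=0$.

Interchange the two parameter points, and let $\widehat w\ge cs$ be the corresponding width at $u$. By (15), $\widehat Q(\mathbb R)\le C\widehat w$. By (7), the quantity $X=\|\widehat Q-Q\|_{\mathbb R}$ satisfies

$$X\le W\left\{\sqrt{(C\widehat w+X)/n}+1/n\right\}.$$

Hence $X\le CW\sqrt{\widehat w/n}+CW^2/n=o(\widehat w)$. Lemma 4, with the roles interchanged, now gives $s=o(s)$, a contradiction. Thus (16) holds at every point of $F$ with $|t|\le t_0+1$.

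*The central error.* By Lemma 1(a), $g$ varies by a bounded factor over $\{u\in J_0:|\delta(u)|\le s\}$. Fix one of its values. All central points of $F$ then satisfy $|\delta|\le z$, where $z=CW\sqrt{sg/n}\le s$. Let $C_2$ be a large constant.

If $g\le C_2\sqrt s$, Lemma 1(c) gives

$$\mathcal E_{\rm cen}\le Cz^{3/2}\le CW^{3/2}s^{9/8}n^{-3/4}.$$

If $g>C_2\sqrt s$, then $|\delta'|\asymp g$ on the band, and

$$\mathcal E_{\rm cen}\le Cz^2/g\le CW^2s/n\le CW^2s^{9/8}n^{-3/4}.$$

This proves the first bound in (8). If $\Theta$ has no double root, compactness gives $g\ge c$. Only the second case then occurs, as used in Remark 2.

*The tail error.* Discard the points outside $I_n$ and those with $p<n^{-3}$. Their total probability is $O(n^{-2})$, which is absorbed in (8). Fix $J=J_\pm$, and let $F_J$ consist of the remaining points of $F\cap J$ with $|t|>t_0+1$. Assume that $F_J$ is nonempty.

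By (G1), $|\delta|\le LW/\sqrt n$ on $F_J$, so $F_J\subseteq U_n$. In the left tail, $\|\nabla_\theta\delta\|\le C\log n$ on $F_J$. In the right tail, $r_1\asymp r_2$ and $p\ge n^{-3}$ imply $r_i\le C\log n$. There $\|\nabla_\theta\delta\|\le Ct\max_ir_i\le C\Lambda_n$. Taylor's theorem in $\theta$ has remainder at most $LW^2/n$, and so

$$
|\delta|\le C\Lambda_nW/\sqrt n\quad\text{on }F_J. \tag{17}
$$

Let $\omega$ be the value of $p/|\delta'|$ at one point of $F_J$. Then $\omega\le C$, and by (G2), $p/|\delta'|\asymp\omega$ on $U_n$. Let $C_3$ be a large constant. If $ns\omega\le C_3W^2$, then (17) bounds the contribution of $F_J$ by

$$C\omega\Lambda_n^2W^2/n\le CW^4\Lambda_n^2/(n^2s).$$

Suppose instead that $ns\omega>C_3W^2$. Splitting $J$ into $U_n$ and its complement gives

$$Q(J)\le Cs\omega+Ce^{-n^\varepsilon/2}\le Cs\omega.$$

Let $u\in F\cap U_n$ have $|\delta(u)|\le s$. Since $U_n$ has length $o(1)$ and meets $\{|t|>t_0+1\}$, the window $[u-w,u+w]$ lies in $J$. Also $wp(u)\asymp s\omega$. Hence (7) gives $\chi\le CW/\sqrt{ns\omega}$, and Lemma 4 gives

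$$
|\delta(u)|\le\frac{CsW}{\sqrt{ns\omega}}<s. \tag{18}
$$

By (G1) and (G2), $\delta$ and $\widehat\delta$ are monotone in the same direction on $U_n$. Because $U_n$ is interior to $J$, $\delta$ maps it onto $[-n^{-\varepsilon/2},n^{-\varepsilon/2}]$. If a point of $F_J$ had $|\delta|>s$, moving towards the root of $\delta$ would give a point of $F\cap U_n$ with $|\delta|=s$. This contradicts (18). Thus (18) holds throughout $F_J$, whose contribution is at most

$$C\omega\,\frac{s^2W^2}{ns\omega}=\frac{CW^2s}n.$$

Adding the two tails proves the second bound in (8). ∎

*The upper bound in Remark 1.* With $q=0$, the first part of the proof of Lemma 2 applies to the completely classified maximum-likelihood estimator over $\Theta$. It gives $\|\widehat\theta-\theta\|\le W/\sqrt n$, where $W$ has bounded moments. On $F\cap J_0$ we then have $|\delta|\le CW/\sqrt n$, and on $F\cap I_n$ we have $|\delta|\le LW/\sqrt n$. By Lemma 1(c), the excess error is at most $CW^{3/2}n^{-3/4}+LW^2/n+n^{-2}$. Its expectation is $O(n^{-3/4})$. ∎
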